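# How Many Fits Does Model-Agnostic Invariant Prediction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic invariant causal prediction fits models on every subset of $d$ features. We determine how much of this enumeration can be avoided for two environments and the mean contrast, when features are seen only through black-box fits of small positive tolerance. Suppose every subset omitting a target feature has contrast at least $c$. Let $\sigma^2$ bound the response variance, let $\kappa^2$ bound the covariate shift, and put $\rho=\kappa\sigma/\sqrt{8c}$. Write $N_d(k)$ for the sum of the $2k$ largest binomial coefficients $\binom d\ell$.

In Gaussian mean-shift models with noninteger $\rho^2>1$, recovery with probability $1-\beta$ takes $(1-\beta+o(1))N_d(\lfloor\rho^2\rfloor)$ fits in the worst case if a fit learns only the density ratio. It takes $(1-\beta+o(1))N_d(\lfloor\rho\rfloor)$ fits if a fit also learns the true regression. The hard Gaussian instances are ill-conditioned. The second formula also holds over arbitrary distributions for every $\rho\ge1$, with shift measured by $\chi^2$ divergence. For $\rho<1$, only $d+1$ fits are needed. At $\rho=1$, assuming the randomized Strong Exponential Time Hypothesis, recovery over arbitrary distributions is impossible in time $(2-\varepsilon)^d$ times a polynomial, even with full access to the distributions.

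## 1 Introduction

Invariant causal prediction (ICP) intersects the feature subsets given which the response appears to have the same law in every environment (Peters et al., 2016). The MAICP test of Anonymous (2027) does this without a correct response model. For each subset, it reweights a source environment by a density ratio, fits a working predictor, and compares scores on a reference environment. It recovers the target exactly when every subset omitting a target feature has a score contrast bounded away from zero.

The method needs $2^d-1$ fits. Its authors list this cost as a limitation and suggest screening. There is reason to hope for savings, because a fit reports more than acceptance or rejection. It measures the size of a violation and the amount of shift that the subset explains, and these numbers constrain nearby subsets. *How many subsets have to be fitted?*

### 1.1 Our Contributions

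We study two environments and the simplest MAICP contrast, given by squared loss and constant predictors. The answer depends on the margin $c$, the response scale $\sigma$ and the shift $\kappa$ through

$$\rho=\frac{\kappa\sigma}{\sqrt{8c}}.\tag{1}$$

**The asymptotically exact number of fits.** We give a pruned search that retains false-inclusion control when its fits are accurate. For $\rho\ge1$, its cost is asymptotically at most the size of $2\lfloor\rho^2\rfloor$ middle layers of the subset lattice. Learning the true regression lowers this to $2\lfloor\rho\rfloor$ layers. For noninteger $\rho^2$, both counts are optimal among finite-precision black-box procedures in Gaussian models. Dispensing with the response model therefore roughly squares the number of layers.

**A limit on screening.** In the same settings, a black-box rule using a vanishing fraction of these fits cannot safely discard even one feature. In the worst case, it loses a target feature with probability at least $1/2-o(1)$.

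**A sharp computational threshold.** Over arbitrary distributions, a leave-one-out rule succeeds when $c>\kappa^2\sigma^2/8$. At $c=\kappa^2\sigma^2/8$, the base $2$ of exhaustive search is optimal under the randomized Strong Exponential Time Hypothesis (SETH). This lower bound has no black-box restriction.

Appendix A gives further bounds for bounded scores, classification accuracy and misspecified linear predictors.

### 1.2 Related Work

**Complexity of invariance search.** The closest result is that of Gu et al. (2025), who prove that deciding whether two environments share a nontrivial invariant linear predictor is NP-hard. NP-hardness leaves the base of the exponential open. Theorem 4.3 determines the base and the margin at which hardness begins. It uses a stronger hypothesis and nonlinear distributions, so it does not contain their theorem.

Zhou et al. (2026) give conditional average-case hardness for invariant subspaces. Franquesa Monés et al. (2026) bound the number of conditional independence tests needed to learn a graph on $p$ nodes between $2^{\Omega(s)}$ and $p^{O(s)}$, where $s$ is a clique size. Their queries return one bit. Ours return contrasts and fitted values, and our bounds match in the leading constant.

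**Omitted-variable bounds.** Lemma 3.1 applies the omitted-variable bound of Cinelli & Hazlett (2020) and Chernozhukov et al. (2021) twice. Knaeble et al. (2024) use bounds of this kind to prune a search over regression models, and evaluate the savings empirically. We determine the worst-case savings for invariance search.

**Search in the subset lattice.** Hansel (1966) showed that the query cost of identifying a monotone Boolean function is the size of the two middle layers. Our count uses the random-chain argument of Lubell (1966), in the form that gives the bound of Erdős (1945). Hiding one degenerate subset of vectors recalls Erickson & Seidel (1995), and one construction uses repeated Simpson reversals (Pearl, 2014). The finite-valued instances use secret sharing (Shamir, 1979; Ito et al., 1987).

## 2 Preliminaries

Let $P^0$ (reference) and $P^1$ (source) be laws of $(X,Y)\in\mathbb R^d\times\mathbb R$. We assume that $P^0_X\ll P^1_X$ and that $Y$ is square integrable under both. All subsets of $[d]=\{1,\dots,d\}$ are candidates, including the empty set.

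**Assumption 2.1.** A designated set $S^*\subseteq[d]$ is *invariant*: $P^0(Y\mid X_{S^*})=P^1(Y\mid X_{S^*})$, $P^0$-almost surely.

Define

$$\omega_S=\frac{dP^0_{X_S}}{dP^1_{X_S}},\qquad \mu_S=\mathbb E_1[Y\mid X_S],\qquad \theta(S)=\mathbb E_0Y-\mathbb E_1[\omega_SY].$$

Under squared loss, the best constant predictors in the reference and the reweighted source are $\mathbb E_0Y$ and $\mathbb E_1[\omega_SY]$. The MAICP contrast is half the difference of their reference scores, so it equals $\psi(S)=\theta(S)^2/2$. It vanishes on invariant sets.

Put $G(S)=\operatorname{Var}_1(\mu_S)$. We consider two models, each with its own measure $F$ of covariate shift.

- In the **general model**, the laws are otherwise unrestricted and $F(S)=\mathbb E_1(\omega_S-1)^2$.
- In the **Gaussian model**, the laws are Gaussian with a common nonsingular covariance. Here $F(S)=\log\mathbb E_1\omega_S^2$ is the squared Mahalanobis distance between the two means of $X_S$.

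The positive constants $\kappa,\sigma,c$ below are known to the procedure.

(D1) *Bounded shift and variance.* $F([d])\le\kappa^2$ and $\operatorname{Var}_1(Y)\le\sigma^2$.

(D2) *Separation.* Every $S\not\supseteq S^*$ has $\psi(S)\ge c$. Equivalently, $|\theta(S)|\ge\gamma:=\sqrt{2c}$.

(D3) *Black-box fits.* The procedure sees the responses and environment labels of $n$ independent held-out observations from each environment. It sees the features only by requesting fits. A fit at $S$ returns the following.

- Under **ratio access**, it returns $\theta(S)$, $F(S)$ and the value of $\omega_S$ at each held-out observation.
- Under **regression access**, it also returns $G(S)$ and the values of $\mu_S$ and $\mathbb E_0[Y\mid X_S]$ at each held-out observation.

Each returned number carries an arbitrary error of size at most a known tolerance $\tau$. Hats denote returned values.

**Remark 2.2 (The conditions).** (D2) is the separation requirement in condition (C5) of Anonymous (2027). Ratio access describes what MAICP learns with constant predictors. Regression access adds a correctly specified outcome learner. Procedures may be randomized and adaptive, and may process the returned values in any way. Under regression access this includes residual tests and refitting-based variable importance.

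Throughout, set

$$R=\rho^2\ \text{ under ratio access},\qquad R=\rho\ \text{ under regression access}.$$

Note that $\rho=\kappa\sigma/(2\gamma)$. Let $N_d(k)$ be the sum of the $2k$ largest of $\binom d0,\dots,\binom dd$, with $N_d(k)=2^d$ if $2k>d$.

## 3 Pruned Invariant Prediction

### 3.1 Population-Level Exclusion

Suppose an invariant set lies between two sets with large contrasts. The contrast must then travel to zero and away again, and both moves use up explained variation.

**Lemma 3.1.** *In either model under (D1), $F$ and $G$ are nondecreasing. If $A\subseteq S\subseteq B$ and $\theta(S)=0$, then*

$$|\theta(A)|+|\theta(B)|\le\sqrt{\{F(B)-F(A)\}\{G(B)-G(A)\}}.\tag{2}$$

### 3.2 Search with Approximate Fits

Say that fitted sets $A\subset S\subset B$ *exclude* $S$ if

$$|\widehat\theta(A)|+|\widehat\theta(B)|-2\tau>\sqrt{\{\widehat F(B)-\widehat F(A)+2\tau\}\,\Gamma}.\tag{3}$$

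Here $\Gamma=\sigma^2$ under ratio access, and $\Gamma=\widehat G(B)-\widehat G(A)+2\tau$ under regression access. A *lower* or *upper neighbor* of $S$ is obtained by deleting or adding one feature.

**Algorithm 1: Pruned search**

1. Form a pilot family by including each subset independently with probability $d^{-2/3}$. Fit every pilot set.
2. Set $\widehat S=[d]$ and visit all subsets $S$ in order of increasing size.
   - Skip $S$ if $\widehat S\subseteq S$, or if a lower and an upper neighbor in the pilot family exclude it.
   - Otherwise fit $S$. If $|\widehat\theta(S)|\le\tau$, accept it and replace $\widehat S$ by $\widehat S\cap S$.
3. Return $\widehat S$.

**Theorem 3.2.** *Consider either model and either access, under Assumption 2.1, (D1) and (D3).*

*(a) Algorithm 1 always returns a subset of $S^*$.*

*(b) Suppose also that (D2) holds and $R\ge1$. There is $\tau_0>0$, depending only on $\kappa,\sigma,c$, such that for $\tau\le\tau_0$ the algorithm always returns $S^*$. With probability $1-o(1)$ as $d\to\infty$, it makes at most*

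$$\{1+O(d^{-1/6})\}\,N_d(\lfloor R\rfloor)$$

*fits. Both error terms depend only on $d$.*

## 4 Lower Bounds

Algorithm 1 ignores the held-out fitted values and adapts very little. The next theorem shows that this loses nothing in the worst case.

**Theorem 4.1.** *Let $k\ge1$ be an integer with $2k\le d-1$. Fix any $n$ and any $\varepsilon>0$. Consider one of the following settings:*

*(a) the general model with regression access, $k\le\rho$ and $\tau\ge0$;*

*(b) the Gaussian model with either access, $k<R$ and $\tau>0$.*

*For every procedure making at most $q$ fits, some instance satisfying Assumption 2.1 and (D1)–(D3) has*

$$\mathbb P(\widehat S=S^*)\le\frac{q+1}{N_d(k)}+\varepsilon.\tag{4}$$

*For every screening rule that makes at most $q$ fits and returns a proper subset $D\subsetneq[d]$, some such instance has*

$$\mathbb P(S^*\subseteq D)\le\frac12+\frac1{2d}+\frac q{N_d(k)}+\varepsilon.\tag{5}$$

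Part (a) allows exact answers. The instances in (b) are linear Gaussian structural models in which only the intercepts of features change. To see this, factor each law in the order $X_{S^*}$, $Y$, remaining features. The features are linear projections of a latent embedding, as are the concept scores used with MAICP.

Let $Q_\beta$ be the least $q$ such that, for some $n$ and some $\tau>0$, a procedure making at most $q$ fits recovers $S^*$ with probability at least $1-\beta$ on every instance satisfying Assumption 2.1 and (D1)–(D3).

**Corollary 4.2.** *Fix $\beta\in(0,1)$. Consider the general model with regression access and $R\ge1$, or the Gaussian model with either access and noninteger $R>1$. As $d\to\infty$, uniformly in $\kappa,\sigma,c$,*

$$Q_\beta=(1-\beta+o(1))\,N_d(\lfloor R\rfloor).$$

By the normal approximation to the binomial law, $N_d(k)/2^d\sim k\sqrt{8/(\pi d)}$ when $k=o(\sqrt d)$. The ratio tends to $2\Phi(2t)-1$ when $k/\sqrt d\to t$, where $\Phi$ is the standard normal distribution function. For fixed $\kappa,\sigma,\beta$, the corollary gives the following regimes in the Gaussian model.

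| Access | Order of $Q_\beta$ | $Q_\beta=o(2^d)$ exactly when |
|---|---|---|
| Ratio | $2^d\min\{1,(c\sqrt d)^{-1}\}$ | $c\sqrt d\to\infty$ |
| Regression | $2^d\min\{1,(cd)^{-1/2}\}$ | $cd\to\infty$ |

**Computational complexity.** We now let an algorithm inspect the distributions. An *explicit instance of size $L$* is a finite-valued pair of laws given by programs of total length $L$. The programs sample either environment and evaluate exact regression-access fits, in expected time bounded by a fixed polynomial in $L$.

Randomized SETH asserts that for every $\varepsilon>0$ there is an $h$ such that $h$-SAT on $d$ variables has no bounded-error algorithm running in time $O((2-\varepsilon)^d)$.

**Theorem 4.3.** *Consider instances satisfying Assumption 2.1, (D1) and (D2).*

*(a) If $c>\kappa^2\sigma^2/8$, then in either model $d+1$ nonadaptive ratio-access fits with $4\tau<2\gamma-\kappa\sigma$ recover $S^*$.*

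*(b) Let $\kappa,\sigma$ be rational and let $c\le\kappa^2\sigma^2/8$. Under randomized SETH, for every $\varepsilon\in(0,1)$, no algorithm recovers $S^*$ with probability $2/3$ on all explicit instances of the general model in time $(2-\varepsilon)^dL^{O(1)}$.*

For nonempty $S^*$, Lemma 3.1 gives $c\le\kappa^2\sigma^2/2$. The transition thus occurs at one quarter of this ceiling, whatever the dimension.

## 5 Discussion and Limitations

At a fixed margin covered by Corollary 4.2, the best black-box procedure improves on enumeration by a factor of order $\sqrt d$. An exponential improvement needs assumptions beyond separation and bounded shift. A correct response model is unnecessary for validity, but it reduces the search.

Several restrictions remain.

- The hard Gaussian dictionaries are nearly collinear, increasingly so as $\tau$ decreases. Our lower bounds do not cover well-conditioned dictionaries.
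- For ratio access in the general model, we do not obtain the exact constant. The upper bound uses $R=\sigma^2\kappa^2/(8c)$, while the Gaussian instances give the lower bound with $\log(1+\kappa^2)$ in place of $\kappa^2$.
- Pruning relies on accurate estimates at the neighbors of $S^*$. MAICP's own false-inclusion guarantee needs a valid test only at $S^*$.
- The upper bounds concern two environments, and the pilot rate is chosen for the asymptotic analysis.

## Appendix

Appendix A states the results for other scores and working classes. Appendix B contains all proofs.

## A Extension to Other Scores and Working Classes

Work in the general model with a score $v$ and arbitrary working classes. Assume that $\mathbb E_0v(f(X_S),Y)$ and $\mathbb E_1[\omega_Sv(f(X_S),Y)]$ have maximizers $f_S^0$ and $f_S^1$. Put

$$h_S=v(f_S^0(X_S),Y)-v(f_S^1(X_S),Y),\qquad \psi(S)=\tfrac12\mathbb E_0h_S.$$

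Condition (D2) now means that this $\psi$ is at least $c$. A fit returns $\psi(S)$, $F(S)$ and the held-out values of $\omega_S,f_S^0,f_S^1$, each to tolerance $\tau$. The variance bound in (D1) is dropped in parts (a) and (b) below.

**Proposition A.1.** *(a) If $0\le v\le1$ and $\kappa\ge2c$, a variant of Algorithm 1 satisfies Theorem 3.2 with $R=\kappa^2/(4c^2)$.*

*For $\tau>0$ and integers $1\le k\le(d-1)/2$, the lower bounds (4) and (5) hold in each of the following cases.*

*(b) The score is accuracy, the classifiers are constant, $c<1/2$, and $k<\log(1+\kappa^2)/\{4\Phi^{-1}(\tfrac12+c)\}^2$.*

*(c) The loss is squared error, the predictors are linear with an intercept, and $k<\sigma^2\log(1+\kappa^2)/(8c)$.*

For fixed $\kappa$ and small $c$, parts (a) and (b) show that the worst-case cost over bounded scores has order $2^d\min\{1,(c^2\sqrt d)^{-1}\}$.

## B Technical Proofs

### B.1 Proof of Lemma 3.1

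In the general model, $\omega_S=\mathbb E_1[\omega_{[d]}\mid X_S]$. For $A\subseteq S$, the tower property gives

$$\theta(A)-\theta(S)=\mathbb E_1[(\omega_S-\omega_A)(\mu_S-\mu_A)].$$

The two factors have squared $L^2(P^1)$ norms $F(S)-F(A)$ and $G(S)-G(A)$.

In the Gaussian model, center all variables under $P^1$ and whiten $X$. In environment $\mathsf e$ we can then write

$$X_j=\langle x_j,\xi\rangle,\qquad Y=\langle y,\xi\rangle+\nu Z+(g-\langle y,a\rangle)\mathbf 1\{\mathsf e=0\}.\tag{6}$$

Here $x_1,\dots,x_d$ is a basis of $\mathbb R^d$ and $\nu>0$. The vector $\xi$ is $\mathcal N(0,I)$ under $P^1$ and $\mathcal N(a,I)$ under $P^0$. The variable $Z$ is an independent standard normal. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{x_j:j\in S\}$. Then

$$\begin{gathered}
\omega_S=e^{\langle\Pi_Sa,\xi\rangle-|\Pi_Sa|^2/2},\qquad \mu_S=\langle\Pi_Sy,\xi\rangle,\qquad \mathbb E_0[Y\mid X_S]=\mu_S+\theta(S),\\
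F(S)=|\Pi_Sa|^2,\qquad G(S)=|\Pi_Sy|^2,\qquad \theta(S)=g-\langle y,\Pi_Sa\rangle.
\end{gathered}\tag{7}$$

The conditional variances agree, so $S$ is invariant exactly when $\theta(S)=0$. Moreover,

$$\theta(A)-\theta(S)=\langle(\Pi_S-\Pi_A)a,(\Pi_S-\Pi_A)y\rangle,$$

and the squared norms of the two vectors are again the increments of $F$ and $G$.

In both models, $F$ and $G$ are therefore nondecreasing, and

$$|\theta(A)-\theta(S)|\le\sqrt{F(S)-F(A)}\,\sqrt{G(S)-G(A)}.$$

Add the same bound for $S\subseteq B$ and apply Cauchy–Schwarz in $\mathbb R^2$. This gives (2). ∎

### B.2 Proof of Theorem 3.2

**Correctness.** By Lemma 3.1, inequality (3) cannot hold when $\theta(S)=0$. When the loop reaches $S^*$, either $\widehat S\subseteq S^*$ already, or $S^*$ is fitted and accepted. This proves (a).

Now assume (D2) and $\tau<\gamma/2$. Accepted sets have $|\theta|\le2\tau<\gamma$, so they contain $S^*$. Hence $\widehat S=S^*$ once $S^*$ has been visited, and its proper supersets are skipped. Let $\mathcal U$ be the family of sets $S\not\supseteq S^*$ that are not excluded by pilot neighbors. The loop makes at most $|\mathcal U|+1$ fits.

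**A monotone potential.** Put $k=\lfloor R\rfloor$. Define

$$T=F/\kappa^2\ \text{ under ratio access},\qquad T=\tfrac12(F/\kappa^2+G/\sigma^2)\ \text{ under regression access}.$$

This function is nondecreasing with values in $[0,1]$.

Suppose $A\subset B$, neither contains $S^*$, and $T(B)-T(A)\le1/(k+1)$. The left side of (3) is at least $2\gamma-4\tau$. Under ratio and regression access respectively, the right side is at most

$$\kappa\sigma\sqrt{\frac1{k+1}+\frac{4\tau}{\kappa^2}}\qquad\text{and}\qquad\kappa\sigma\Big(\frac1{k+1}+\frac{2\tau}{\kappa^2}+\frac{2\tau}{\sigma^2}\Big).$$

The second bound uses the arithmetic–geometric mean inequality. Since $k+1>R$, the relevant bound is strictly below $2\gamma=\kappa\sigma/\rho$ at $\tau=0$. We can thus choose $\tau_0<\gamma/2$, independent of $d$, so that every such pair satisfies (3) when $\tau\le\tau_0$.

**Steep sets.** Let $d$ be large and put $r=\lceil d^{5/6}\rceil$. Call $S$ *central* if $d/3\le|S|\le2d/3$. By Hoeffding's inequality, at most $2^{d+1}e^{-d/18}$ sets are not central.

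For central $S$, let $T^-(S)$ be the $r$th largest value of $T$ among its lower neighbors. Let $T^+(S)$ be the $r$th smallest value among its upper neighbors. Call $S$ *steep* if $T^+(S)-T^-(S)>1/(k+1)$.

Take a uniformly random maximal chain $S_0\subset\dots\subset S_d$. Consider the indices $\ell$ with

$$T(S_{\ell+1})-T(S_{\ell-1})>\frac1{k+1}.\tag{8}$$

For each parity of $\ell$, these differences are nonnegative and sum to at most $1$. So at most $2k$ indices satisfy (8).

The chain contains $S$ with probability $\binom d{|S|}^{-1}$. Given this event, its predecessor and successor are independent uniform neighbors of $S$. If $S$ is steep, (8) then holds at $\ell=|S|$ with probability at least $\lambda=(1-3d^{-1/6})^2$.

Let $z_\ell$ be the fraction of sets of size $\ell$ that are steep. Taking expectations gives $\sum_\ell\lambda z_\ell\le2k$. Since also $0\le\lambda z_\ell\le1$,

$$\#\{\text{steep sets}\}=\lambda^{-1}\sum_\ell\lambda z_\ell\binom d\ell\le\lambda^{-1}N_d(k).$$

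**The remaining sets.** Let $S\not\supseteq S^*$ be central and not steep. Take its $r$ lower neighbors with largest $T$ and its $r$ upper neighbors with smallest $T$. No set in the first group contains $S^*$. At most one in the second group does, and we remove it. If the pilot family meets both groups, it excludes $S$. With $p=d^{-2/3}$, this gives

$$\mathbb P(S\in\mathcal U)\le2(1-p)^{r-1}\le2e^{1-d^{1/6}}.$$

By Markov's inequality, with probability $1-o(1)$ at most $p2^d$ such sets lie in $\mathcal U$. By Chebyshev's inequality, with probability $1-o(1)$ the pilot family has at most $2p2^d$ members.

Finally, $N_d(k)\ge N_d(1)$, which has order $2^d/\sqrt d$. Thus $p2^d=O(d^{-1/6})N_d(k)$. Adding the counts proves (b). ∎

### B.3 Proof of Theorem 4.1

Put $b=\lfloor(d-1)/2\rfloor-k$ and

$$\mathcal H=\{S:b+1\le|S|\le b+2k\}.$$

Then $|\mathcal H|=N_d(k)$, and every member has size between $1$ and $d-1$. Draw $S^*$ uniformly from $\mathcal H$. Write $m=|S^*|$, and let $i_*\in[k]$ be the index with $m\in\{b+2i_*-1,\,b+2i_*\}$.

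For each $S^*$ we will construct an instance and a table of *decoy answers* to all possible fits, with two properties.

1. The joint law of the table and the held-out responses does not depend on $S^*$.
2. With probability at least $1-\varepsilon$, the table is $\tau$-accurate at every $S\ne S^*$.

These properties suffice. On the event in property 2, answer every fit at $S\ne S^*$ from the table. Give exact answers in all other cases. Compare this run with one that takes all answers from the table, using the same internal randomness. The requests and output of the second run are independent of $S^*$. The runs therefore differ with probability at most $q/N_d(k)+\varepsilon$.

The second run outputs $S^*$ with probability at most $1/N_d(k)$. This proves (4) on average over $S^*$, and hence for some $S^*$.

For (5), note that $\mathbb E|S^*|\ge(d-1)/2$. For odd $d$ the layers are symmetric about $d/2$. For even $d$ the only unpaired layer is $d/2-k$, and it has probability at most $1/(2k)$. Any fixed feature is thus absent from $S^*$ with probability at most $1/2+1/(2d)$. Apply this to the first feature discarded by the second run.

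#### Finite-valued instances

**Lemma B.1.** *For every $k\ge1$ there are two finite-valued laws of $(U_1,\dots,U_{2k},Y)$ with the following properties. The laws of $U$ are equivalent, with $\chi^2$ divergence $\kappa^2$, and $\operatorname{Var}_1(Y)=\sigma^2$. For odd $t$, the prefix $U_{\le t}$ is invariant. For even $t$, including $t=0$, it has $\theta=\kappa\sigma/(2k)$.*

*Proof.* Put $\pi=1/(k+1)$, $\delta=\kappa/\sqrt{2k\pi}$ and $s=\sigma/\sqrt{2k\pi}$. Choose $u>0$ with $2\delta u<1$. Under $P^1$, take three independent variables:

- $I$, uniform on $\{0,\dots,k\}$;
- $\zeta$, a uniform sign;
- $W$, equal to $-u$ with probability $1/(1+u^2)$ and to $1/u$ otherwise.

The variable $W$ has mean zero and variance one. Set

$$U_1=W\mathbf 1\{I=0\},\qquad U_{2i}=W\mathbf 1\{I=i\}\ \ (1\le i\le k),\qquad U_{2i+1}=\zeta W\mathbf 1\{I=i\}\ \ (1\le i<k).$$

These are martingale differences with second moment $\pi$. Define

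$$\omega=1+\delta\sum_tU_t>0,\qquad Y=s\sum_t(-1)^{t+1}U_t.$$

Under $P^0$, tilt the law of $(I,\zeta,W)$ by $\omega$. Keep the formula for $Y$, except that on $\{I=k\}$ set $Y=-sW'$. Here $W'$ is a fresh draw from the $P^1$ law of $W$. The divergence is $2k\pi\delta^2=\kappa^2$, and $\operatorname{Var}_1(Y)=2k\pi s^2=\sigma^2$.

For every $j\ge1$ we claim that

$$P^0(I=j,\ Y\in\cdot)=P^1(I=j,\ Y\in\cdot).\tag{9}$$

Let $1\le j<k$. If $\zeta=-1$, then $\omega=1$. If $\zeta=1$, then $Y=0$ and $\omega$ averages to one. For $j=k$, the weight again averages to one, and the fresh draw gives (9).

Now condition on $U_{\le2i+1}$, where $0\le i<k$. If this vector is nonzero, then $I\le i$ and $Y$ is the same function of it in both environments. If it is zero, then $I>i$ and (9) applies. So odd prefixes are invariant.

By (9), only $\{I=0\}$ contributes to the difference of means, and $\mathbb E_0Y=\pi\delta s$. The density ratio of $U_{\le t}$ is $1+\delta\sum_{j\le t}U_j$. Hence its contrast is

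$$\theta=\pi\delta s\Big(1-\sum_{j\le t}(-1)^{j+1}\Big).$$

For even $t$ this equals $\pi\delta s=\kappa\sigma/(2k)$. ∎

To prove (a), define

$$t_0(S)=2\,\#\{i\in[k]:b+2i\le|S|\}.$$

Let $t(S)=t_0(S)$ for $S\ne S^*$, and let $t(S^*)=2i_*-1$. Proper subsets of $S^*$ have $t\le2i_*-2$, and proper supersets have $t\ge2i_*$. Thus $t$ is nondecreasing.

Encode each $U_j$ in $\mathbb Z_3$. For each minimal set $A$ with $t(A)\ge j$, independently split $U_j$ into $|A|$ uniform additive shares, and give one to each element of $A$. Let $X_i$ be a real number encoding all the shares given to $i$. Use the same sharing mechanism in both environments.

A set holding all the shares of one splitting recovers the secret. A proper subcollection of those shares is uniform whatever the secret. So $X_S$ determines $U_{\le t(S)}$, and its law given $(U,Y)$ and the environment depends only on that prefix. Consequently $X_S$ and $U_{\le t(S)}$ have the same density ratio and the same conditional response laws.

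By Lemma B.1, (D1) holds and $S^*$ is invariant. Every other set has $\theta=\kappa\sigma/(2k)\ge\gamma$, which gives (D2). Take the decoy answers at $S$ to be those of $U_{\le t_0(S)}$. They are exact for $S\ne S^*$, and the law of $(U,Y)$ does not depend on $S^*$. This proves (a).

#### Gaussian instances

Let $e_1,\dots,e_d$ be the standard basis. Let $E_\ell$ be the orthogonal projection onto the first $\ell$ coordinates. The next lemma makes all subsets of a given size look alike, with one exception.

**Lemma B.2.** *Let $|S^*|=m$ with $1\le m\le d-1$, and put $w=(e_m+e_{m+1})/\sqrt2$. For every $\eta>0$ there is a basis $x_1,\dots,x_d$ such that*

$$\Pi_{S^*}=E_{m-1}+ww^\top,\qquad \|\Pi_S-E_{|S|}\|\le\eta\quad\text{for all }S\ne S^*.$$

*Proof.* Let $J=\{1,\dots,m-1,m+1\}$. Consider $d\times d$ matrices $M$ whose columns indexed by $S^*$ vanish outside the rows $J$. All other entries are free.

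For nonempty $S\ne S^*$, the minor on rows $1,\dots,|S|$ and columns $S$ is a nonzero polynomial in the free entries. It suffices to match these columns to these rows through free entries. If $|S|\le m$, then $|S\cap S^*|\le\min(|S|,m-1)$, and we match $S\cap S^*$ to the first rows. If $|S|>m$, we match $S\cap S^*$ into $J$. The other columns can take any remaining rows.

The minor on rows $J$ and columns $S^*$ is also a nonzero polynomial. Fix $M$ at which none of these finitely many polynomials vanishes.

For $z>0$, let $\Delta=\operatorname{diag}(z,z^2,\dots,z^d)$. Writing $M_j$ for column $j$, put

$$x_j=\Delta M_j\quad(j\notin S^*),\qquad x_j=\Delta(M_j+zM_{m+1,j}e_m)\quad(j\in S^*).$$

The vectors indexed by $S^*$ lie in $\operatorname{span}(e_1,\dots,e_{m-1},w)$. They are independent because the minor on rows $J$ is nonzero. This gives the formula for $\Pi_{S^*}$.

Let $S\ne S^*$ have size $\ell\ge1$. As $z\to0$, the matrix with columns $\Delta^{-1}x_j$, $j\in S$, converges to one with invertible top $\ell\times\ell$ block. For small $z$ its column space is therefore that of $\binom{I_\ell}{C}$, with $C$ bounded. Multiply by $\Delta$ and rescale the columns to restore the identity block. The entry in row $i>\ell$ and column $j\le\ell$ is multiplied by $z^{i-j}\to0$. Hence $\Pi_S\to E_\ell$. The case $S=[d]$ shows that the vectors form a basis for small $z$. ∎

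Use this basis in (6), with

$$a=\frac\kappa{\sqrt k}\sum_{i=1}^ke_{b+2i},\qquad |y|=s<\sigma,\qquad \nu^2=\sigma^2-s^2.$$

Then (D1) holds. Call the coordinates $b+2i$, $i\in[k]$, *active*. The first $m-1$ coordinates include exactly $i_*-1$ active ones. The pair $\{m,m+1\}$ consists of $b+2i_*$ and an inactive coordinate $m^\circ$. Define the decoy answers by replacing $\Pi_S$ with $E_{|S|}$ in (7).

*Regression access.* Take

$$y=\frac s{\sqrt k}\sum_{i=1}^k(-1)^{i-1}e_{b+2i},\qquad g=\frac{\kappa s}{2k}.$$

Since $k<\rho$, we can choose $s<\sigma$ with $g>\gamma$. The $i$th active coordinate contributes $2g(-1)^{i-1}$ to $\langle y,a\rangle$. The decoy contrast after $i$ active coordinates is therefore $(-1)^ig$. At the target,

$$\theta(S^*)=(-1)^{i_*-1}g-\langle y,w\rangle\langle a,w\rangle=0.$$

The law of $(\xi,Y)$ does not depend on $S^*$, so property 1 holds.

*Ratio access.* Take

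$$y=s\,e_{m^\circ},\qquad g=\frac{\kappa s}{2\sqrt k}.$$

Since $k<\rho^2$, we can again arrange $g>\gamma$. The supports of $a$ and $y$ are disjoint, so every decoy contrast equals $g$. At the target,

$$\theta(S^*)=g-\langle y,w\rangle\langle a,w\rangle=0.$$

The decoy ratios depend only on the active coordinates of $\xi$. Within each environment, $Y$ is independent of those coordinates and has law $\mathcal N(g\mathbf 1\{\mathsf e=0\},\sigma^2)$. Property 1 therefore holds even though $y$ depends on $m$.

In both cases $S^*$ is invariant. The quantities in (7) are continuous in $\Pi_S$, and there are finitely many subsets and held-out observations. For small enough $\eta$, every $S\ne S^*$ thus has $|\theta(S)|\ge\gamma$, and property 2 holds. This proves (b). ∎

### B.4 Proof of Corollary 4.2

Put $N=N_d(\lfloor R\rfloor)$. Apply Theorem 4.1 with $k=\min\{\lfloor R\rfloor,\lfloor(d-1)/2\rfloor\}$. If the second term is smaller, then $N_d(k)\ge2^d-d-2$. In all cases $N_d(k)\ge N-d-2$. Letting $\varepsilon\to0$ gives

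$$Q_\beta\ge(1-\beta)(N-d-2)-1.$$

For the upper bound, mark each subset independently with probability $\beta'$, and let the loop of Algorithm 1 skip marked sets. If $S^*$ is unmarked, the loop returns $S^*$ and fits only $S^*$ and unmarked members of $\mathcal U$.

By Section B.2, outside an event of probability at most $\pi_d\to0$, the pilot family has size $o(N)$ and $|\mathcal U|\le(1+o(1))N$. Chebyshev's inequality then bounds the number of unmarked members by $(1-\beta')|\mathcal U|+N^{2/3}$, except with probability at most $N^{-1/3}$. Take $\beta'=\beta-\pi_d-N^{-1/3}$. Stop the procedure if it would exceed the resulting budget of $(1-\beta+o(1))N$ fits. It succeeds with probability at least $1-\beta$. ∎

### B.5 Proof of Theorem 4.3

**(a)** Fit $\varnothing$ and the $d$ sets $[d]\setminus\{j\}$. Select $j$ when

$$|\widehat\theta(\varnothing)|+|\widehat\theta([d]\setminus\{j\})|-2\tau>\kappa\sigma.$$

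If $j\notin S^*$, Lemma 3.1 with $S=S^*$ rules this out. If $j\in S^*$, then by (D2) the left side is at least $2\gamma-4\tau>\kappa\sigma$.

**(b)** We use two published results.

- Under SETH, for every $\varepsilon'>0$ there is an $h$ such that Hitting Set on $d$ elements, with sets of size at most $h$, cannot be solved in time $O((2-\varepsilon')^d)$ (Cygan et al., 2016). The reduction also applies to bounded-error algorithms.
- If the elements of $[d]$ receive independent uniform weights in $\{1,\dots,2d\}$, any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$ (Mulmuley et al., 1987).

Take Lemma B.1 with $k=1$ and rational $u$. Then $\pi=1/2$, $\delta=\kappa$ and $s=\sigma$, so all values and probabilities are rational. The variable $U_1$ alone is invariant. The empty set and $(U_1,U_2)$ have $\theta=\kappa\sigma/2$. Since $\mathbb E_1[U_1\mid U_2]=0$, the density ratio of $U_2$ alone is $1+\kappa U_2$, and its contrast is $\theta=\kappa\sigma$.

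Let $\mathcal C$ be a nonempty family of nonempty subsets of $[d]$, each of size at most $h$. Give element $j$ the weight $w_j=2d^2+r_j$, with $r_j$ independent and uniform in $\{1,\dots,2d\}$. Every lightest hitting set has minimum cardinality. With probability at least $1/2$ it is unique. For an integer $0\le t\le\sum_jw_j$, construct features as follows.

- Split $U_1$ into uniform additive shares in $\mathbb Z_3$, one for each $C\in\mathcal C$. Give the share of $C$ to every $j\in C$.
- Encode $U_2$ in a finite field of size $O(d^3)$ with more than $\sum_jw_j$ elements. Choose a uniform polynomial of degree at most $t$ with this constant term. Give feature $j$ its values at $w_j$ nonzero points, with all points distinct.

Then $X_S$ reveals $U_1$ exactly when $S$ is a hitting set. It reveals $U_2$ exactly when $\sum_{j\in S}w_j>t$. As in Section B.3, it carries no further information about $(U,Y)$ or the environment. Sampling and exact fits take polynomial time, so for fixed $h$ this is an explicit instance of size polynomial in $d$.

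Suppose the lightest hitting set $S^*$ is unique and has weight $t$. Then $S^*$ is the only set that reveals $U_1$ alone. It is invariant, and every other set has $\psi\ge\kappa^2\sigma^2/8\ge c$. Thus Assumption 2.1, (D1) and (D2) hold.

Run the supposed algorithm, cut off at its time bound, for each of the $O(d^3)$ values of $t$. Return the smallest output that hits $\mathcal C$. This finds a minimum hitting set with probability at least $1/3$, and repetition raises the probability. The total time is $(2-\varepsilon)^dd^{O(1)}$ for every fixed $h$, contradicting randomized SETH. ∎

### B.6 Proof of Proposition A.1

**(a)** Let $A\subseteq S\subseteq B$ with $S$ invariant. Then $\psi(S)=0$ and $\mathbb E_0h_A=\mathbb E_1[\omega_Sh_A]$. Optimality of $f_A^1$ gives $\mathbb E_1[\omega_Ah_A]\le0$. Since $|h_A|\le1$,

$$2\psi(A)\le\mathbb E_1[(\omega_S-\omega_A)h_A]\le\sqrt{F(B)-F(A)}.$$

In Algorithm 1, accept when $\widehat\psi(S)\le\tau$, and replace (3) by

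$$2(\widehat\psi(A)-\tau)>\sqrt{\widehat F(B)-\widehat F(A)+2\tau}.$$

This rule never excludes an invariant set. Put $T=F/\kappa^2$ and $k=\lfloor\kappa^2/(4c^2)\rfloor$. For small $\tau$, the rule applies whenever $\psi(A)\ge c$ and $T(B)-T(A)\le1/(k+1)$. For $\tau<c/2$, accepted sets contain $S^*$ under (D2). Section B.2 uses no other properties of the acceptance and exclusion rules.

**(b)** Use the ratio-access instance of Section B.3 with $\sigma=1$ and Mahalanobis shift $\kappa_0=\sqrt{\log(1+\kappa^2)}$. Its covariate $\chi^2$ divergence is $\kappa^2$. Replace the response by $\mathbf 1\{Y>g/2\}$, which preserves invariance at $S^*$.

Under $P^0$, $Y$ is $\mathcal N(g,1)$. Under the reweighted source it is $\mathcal N(\langle y,\Pi_Sa\rangle,1)$. For small $\eta$, the latter mean is below $g/2$ for all $S\ne S^*$. Thus

$$f_S^0\equiv1,\qquad f_S^1\equiv0,\qquad \psi(S)=\Phi\Big(\frac{\kappa_0s}{4\sqrt k}\Big)-\frac12.$$

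The condition on $k$ makes this contrast at least $c$ for $s$ close to $1$. These answers do not depend on $S^*$, so the decoy argument applies.

**(c)** Use the ratio-access instance with Mahalanobis shift $\kappa_0$. Replace $X_j$ by $\zeta_j\Phi(X_j)$, where the $\zeta_j$ are fresh independent uniform signs. Each new feature determines the old one, so density ratios and conditional response laws are unchanged.

Under the reference law and every reweighted source law, the new features have mean zero. They are also uncorrelated with each other and with $Y$. Every least-squares predictor is therefore constant, and $\psi=\theta^2/2$. The two predictors are $g$ and $g-\theta(S)$, so the decoy argument applies again. ∎
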